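\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\Var}{Var}

\title{A Counting Proof of Consistency for Encoded Change Point Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

Wang and Hsieh locate distributional changes by encoding a time series as several
Bernoulli sequences, segmenting each one, and minimizing the within-group variance
of the fitted probabilities. Their main result is that this aggregation preserves
consistency. We give one short proof for single and multiple change points. It
counts the times at which the fitted vector takes certain values, and its only
probabilistic tool is the weak law of large numbers. The proof drops their spacing
assumption and shows that the aggregated error is at most a constant multiple of the
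largest first-stage error. We also show how far their standing assumption on the
first stage can be relaxed, and that it cannot simply be omitted. A separate section
treats their error bounds for stability detection.

\section{Introduction}

Change point analysis, which goes back to Page (1954), divides an ordered sample
into homogeneous pieces. Consistency is the first guarantee asked of a method: as
the sample grows, the location errors should become negligible relative to its
length. In the nonparametric setting, Matteson and James (2014) proved consistency
for energy statistics, and Garreau and Arlot (2018) proved it for kernel methods.
Wang and Hsieh (2021) reduce the problem to Bernoulli sequences. Their Theorems~1
and~2 state that consistent segmentations of these sequences aggregate into a
consistent segmentation of the original series.

Several arguments for results of this kind are available. For one change point, Wang
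and Hsieh compute their criterion in closed form, pass to a limiting criterion, and
appeal to uniform convergence. For several, they give a separate argument based on
shifted change points. For ordinary least squares, Yao and Au (1989) show that it is
expensive to leave a window around a true change uncut, and control the noise by a
maximal inequality over all intervals; see Fearnhead and Fryzlewicz (2024,
Section~3.2). Lin et al.\ (2016, Theorem~8) show that an estimator with small
$\ell_2$ error must jump near every true jump.

The encoded problem needs less than any of these. Its criterion is evaluated on a
fitted sequence which is \emph{exactly constant} on almost all of each true segment.
The true partition is therefore cheap, and an uncut window is expensive, by counting
alone. The uncut-window idea is that of Yao and Au. Our contribution is to apply it
directly to the fitted levels. This removes the limiting criterion, the uniform
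convergence, the maximal inequality and the $\ell_2$ error bound, as well as the
distinction between one change point and several.

Section~2 defines the estimator. Section~3.1 contains the whole consistency proof,
and Section~3.2 examines its assumption on the first stage. Section~4, which is
independent of Section~3, concerns error control. All numbering and comparisons refer
to the 2021 arXiv text of Wang and Hsieh. We have not examined the proofs in the 2024
journal version.

\section{Encoded Bernoulli sequences}

\subsection{Background}

Intervals are sets of integers, and limits of random variables are in probability as
$N\to\infty$. Let $X_1,\dots,X_N$ be independent, with a fixed, known number $k\ge1$
of change points $0=\tau_0^*<\tau_1^*<\dots<\tau_{k+1}^*=N$. We assume that
$X_t\sim F_i$ for $t\in(\tau_i^*,\tau_{i+1}^*]$ and that $\tau_i^*/N\to\gamma_i^*$,
where $0=\gamma_0^*<\dots<\gamma_{k+1}^*=1$. Write $L$ for the length of the shortest
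true segment, so that $N/L$ is bounded.

A fixed partition $B^{(1)},\dots,B^{(V)}$ of the sample space gives $V$ Bernoulli
sequences $E_t^{(j)}=\mathbf 1\{X_t\in B^{(j)}\}$, with parameters
$p_i^{(j)}=F_i(B^{(j)})$. A first stage estimates change points in each sequence. We
call these estimates \emph{breaks}, and the intervals into which they divide $(0,N]$
\emph{blocks}. Let $\hat r_t^{(j)}$ be the average of sequence $j$ over its block
containing $t$, and put $\hat r_t=(\hat r_t^{(1)},\dots,\hat r_t^{(V)})\in[0,1]^V$.

\subsection{The Aggregation Statistic}

The within-group variance of an interval $I$ is
\[
\Var(I)=\min_{c\in\mathbb R^V}\frac1{|I|}\sum_{t\in I}\|\hat r_t-c\|^2 ,
\]
the minimum being attained at the mean. The estimator
$\hat\tau=(\hat\tau_1,\dots,\hat\tau_k)$ is any minimizer of
\[
\hat G(\tau)=\sum_{i=0}^k\Var\big((\tau_i,\tau_{i+1}]\big)
\]
over all choices of \emph{cuts} $0=\tau_0<\tau_1<\dots<\tau_k<\tau_{k+1}=N$.

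We use two properties of the variance. If $\hat r_t$ takes one value at all but $n$
times in $I$, then choosing $c$ to be that value gives
\begin{equation}\label{up}
\Var(I)\le nV/|I|.
\end{equation}
If $\hat r_t$ takes each of the values $v$ and $w$ at least $m$ times in $I$, then
$\|v-c\|^2+\|w-c\|^2\ge\|v-w\|^2/2$ gives
\begin{equation}\label{low}
\Var(I)\ge m\|v-w\|^2/(2N).
\end{equation}

\section{Consistency}

\subsection{Single and Multiple Change Points}

As in Wang and Hsieh, consistency of the first stage is a hypothesis. For a single
change point, each sequence has one break $\hat\tau^{(j)}\in\{0,\dots,N\}$. If
$p_0^{(j)}\ne p_1^{(j)}$, it is assumed that $\hat\tau^{(j)}/N\to\gamma_1^*$.
Otherwise it is assumed that $\min(\hat\tau^{(j)},N-\hat\tau^{(j)})/N\to0$.

\begin{theorem}\label{single}
Let $k=1$. If the breaks are as above and $p_0^{(j)}\ne p_1^{(j)}$ for some $j$, then
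$P(|\hat\tau_1/N-\gamma_1^*|<\epsilon)\to1$ for every $\epsilon>0$.
\end{theorem}

With several change points, a sequence may carry only some of the changes. Let $C_i$
be the set of sequences that have a break estimating $\tau_i^*$. Wang and Hsieh
introduce their second theorem by assuming again that the estimators within the
Bernoulli sequences are consistent. We take this in the same sense as before, namely
that the breaks of a sequence estimate its own change points:
\begin{equation}\label{C}
j\in C_i\quad\Longleftrightarrow\quad p_{i-1}^{(j)}\ne p_i^{(j)}.\tag{C}
\end{equation}
Section~3.2 considers the statement without \eqref{C}.

\begin{theorem}\label{multi}
Assume \eqref{C}, and let $C_1,\dots,C_k$ be nonempty. Suppose that sequence $j$ has
one break $\hat\tau_i^{(j)}$ for each $i$ with $j\in C_i$, that it has no other
breaks, and that $\hat\tau_i^{(j)}/N\to\gamma_i^*$. Then, for every $\epsilon>0$,
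\[
P\Big(\max_{1\le i\le k}|\hat\tau_i/N-\gamma_i^*|<\epsilon\Big)\to1 .
\]
\end{theorem}

We prove a little more. Let $\zeta$ be the largest distance from a break to the set
$\{\tau_0^*,\dots,\tau_{k+1}^*\}$. In both theorems $\zeta/N\to0$, so it suffices to
find a constant $R$ such that
\begin{equation}\label{rate}
P\Big(\max_{1\le i\le k}|\hat\tau_i-\tau_i^*|\le(1+R)\zeta\Big)\to1 .
\end{equation}

\begin{proof}[Proof of Theorems~\ref{single} and~\ref{multi}]
We may discard events whose probability tends to zero, so assume $2\zeta<L$. No break
separates two points of $K_i=(\tau_i^*+\zeta,\ \tau_{i+1}^*-\zeta]$. Hence $\hat r_t$
equals a single vector $v_i$ on $K_i$, for $i=0,\dots,k$.

\emph{Adjacent levels differ.} Given $1\le i\le k$, choose $j$ with
$p_{i-1}^{(j)}\ne p_i^{(j)}$. The block of sequence $j$ containing $K_i$ differs by
$o_P(N)$ points from the nonrandom interval running from $\tau_i^*$ to the next change
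of that sequence, or to $N$ if there is none. This interval has length at least $L$,
so the weak law of large numbers gives $v_i^{(j)}\to p_i^{(j)}$. Likewise
$v_{i-1}^{(j)}\to p_{i-1}^{(j)}$. We may therefore assume that
$\|v_i-v_{i-1}\|\ge\delta$ for all $i$, where $\delta>0$ is a constant.

\emph{The true partition is cheap.} Each $K_i$ omits $2\zeta$ points of its true
segment. By \eqref{up},
\begin{equation}\label{cheap}
\hat G(\hat\tau)\le\hat G(\tau^*)\le\frac{2(k+1)V\zeta}{L}
\le R\zeta\,\frac{\delta^2}{2N}
\end{equation}
for a fixed integer $R$, because $N/L$ is bounded.

\emph{An uncut window costs more.} Put $m=R\zeta+1$. Since $\zeta/N\to0$, we may
assume $2(\zeta+m)\le L$. The $k$ windows
\[
W_i=(\tau_i^*-\zeta-m,\ \tau_i^*+\zeta+m]
\]
are then disjoint, and $W_i$ contains $m$ points of $K_{i-1}$ and $m$ points of $K_i$.
If $W_i$ lay within one estimated segment, \eqref{low} would give
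$\hat G(\hat\tau)\ge m\delta^2/(2N)$, contradicting \eqref{cheap}. So every window is
split by a cut. There are only $k$ cuts, so the cut in $W_i$ is $\hat\tau_i$, and
$|\hat\tau_i-\tau_i^*|\le\zeta+m-1=(1+R)\zeta$.
\end{proof}

By \eqref{rate}, aggregation preserves the rate of the first stage. For example,
first-stage errors of order $O_P(1)$ give a final error of order $O_P(1)$. Wang and
Hsieh also assume $\zeta_i+\zeta_{i+1}<\tau_{i+1}^*-\tau_i^*$, where
$\zeta_i=\max_{j\in C_i}|\hat\tau_i^{(j)}-\tau_i^*|$. This was not needed.

The proof also avoids two gaps in the original arguments. First, the uniform
convergence used for $k=1$ can fail. An unchanging Bernoulli$(1/2)$ sequence with its
break at time $1$ contributes $1/16+o_P(1)$ to $\hat G$ at the cut $2$, but
contributes nothing to the limiting criterion. Second, the argument for $k>1$ has no
lower bound on the cost of a wrong partition. It ends by assigning probability zero to
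a vanishing minimum, although the minimum vanishes whenever the breaks are exact.

\subsection{Missed and Spurious Breaks}

Condition \eqref{C} does not appear in the displayed statement of Wang and Hsieh's
Theorem~2. Without it, a sequence may miss one of its own changes, or report a change
that belongs only to other sequences. Its blocks may then pool different parameters.

For $0\le i\le k$, let $a\le i<b$ be consecutive elements of
$\{0,k+1\}\cup\{s:j\in C_s\}$. Define the pooled vector $q_i$ by
\[
q_i^{(j)}=\frac1{\gamma_b^*-\gamma_a^*}
\sum_{s=a}^{b-1}(\gamma_{s+1}^*-\gamma_s^*)\,p_s^{(j)} .
\]
Under \eqref{C} we have $q_i^{(j)}=p_i^{(j)}$. In general, what matters is whether
pooling erases a change.

\begin{theorem}\label{pool}
Keep all the hypotheses of Theorem~\ref{multi} except \eqref{C}.
\begin{enumerate}
\item[(a)] If $q_{i-1}\ne q_i$ for every $i=1,\dots,k$, then \eqref{rate} holds and
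$\hat\tau$ is consistent.
\item[(b)] Suppose that $q_{i-1}=q_i$ for some $i$, and that $q_{l-1}$ and $q_l$
differ in at least two coordinates for some $l$. Then there are breaks satisfying
these hypotheses, with the same sets $C_1,\dots,C_k$, for which $\hat\tau$ is
inconsistent.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The block of sequence $j$ containing $K_i$ differs from $(\tau_a^*,\tau_b^*]$ by
$o_P(N)$ points, so $v_i\to q_i$. Thus adjacent levels differ, and the rest of the
preceding proof is unchanged.

(b) Let $h=\lceil\sqrt N+\max_s|\tau_s^*-N\gamma_s^*|\,\rceil=o(N)$. Put every break
exactly at its target, except that one of the two specified sequences has its $l$-th
break at $\tau_l^*+2h$. Each block average has bias $O(h/N)$ relative to its limit
and standard deviation $O(N^{-1/2})=O(h/N)$. Hence the jump of $\hat r$ at $\tau_i^*$
has norm $O_P(h/N)$. Cutting at the other $k$ break locations shows that
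$\hat G(\hat\tau)=O_P(h^2/N^2)$.

With probability tending to one, the jumps at $\tau_l^*$ and $\tau_l^*+2h$ both have
norm at least some constant $\delta>0$. By \eqref{low}, leaving either
$(\tau_l^*-h,\tau_l^*+h]$ or $(\tau_l^*+h,\tau_l^*+3h]$ uncut then costs at least
$h\delta^2/(2N)$, which is of larger order than $h^2/N^2$. So, with probability tending
to one, two cuts lie within $3h=o(N)$ of $\tau_l^*$. This rules out consistency.
\end{proof}

Case (b) does occur. Take three segments of equal length with cell probabilities
\[
p_0=(\tfrac12,\tfrac14,\tfrac14),\qquad
p_1=(\tfrac14,\tfrac38,\tfrac38),\qquad
p_2=(\tfrac34,\tfrac18,\tfrac18),
\]
and let $C_1=\{1\}$, $C_2=\{2,3\}$. Then $q_0=q_1=(\frac12,\frac5{16},\frac5{16})$ and
$q_2=(\frac12,\frac18,\frac18)$. Every break in the construction estimates a real
change of its sequence, and the spacing assumption holds for large $N$. The displayed
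statement, read without the standing assumption on the first stage, is therefore
false.

\section{Error Control for Stability Detection}

For unknown $k$, Wang and Hsieh adapt the stability selection of Meinshausen and
B\"uhlmann (2010). Sequence $j$ selects a set of times $\mathcal S^{(j)}$, which is a
function of that sequence alone. Given $\pi\in(0,1)$, the output $\mathcal S_\pi^V$
consists of the times selected by at least $\pi V$ sequences. They assume that
$V^{-1}\sum_jP(t\in\mathcal S^{(j)})$ equals a constant $p_{\mathcal N}$ on a set
$\mathcal N$ of times far from the changes, and a constant $p_{\mathcal A}$ on a set
$\mathcal A$ of times near them.

The proof of their Theorem~3 treats the $V$ votes at a given time as independent.
Disjointness of the cells does not imply this, so we cover both situations. Put
$\kappa=1$ if the votes are independent at each time, and $\kappa=2$ otherwise.

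\begin{theorem}\label{err}
If $\xi>0$ and $\pi>(1+\xi)p_{\mathcal N}$, then
\[
\frac{\mathbb E|\mathcal S_\pi^V\cap\mathcal N|}{|\mathcal N|}
\le\exp\Big(-\frac{\xi^2Vp_{\mathcal N}}{\kappa(2+\xi)}\Big).
\]
If $0<\xi<1$ and $\pi<(1-\xi)p_{\mathcal A}$, then
\[
\frac{\mathbb E|\mathcal A\setminus\mathcal S_\pi^V|}{|\mathcal A|}
\le\exp\Big(-\frac{\xi^2Vp_{\mathcal A}}{2\kappa}\Big).
\]
\end{theorem}

\begin{proof}
Fix $t$, and let $Y_j=\mathbf 1\{t\in\mathcal S^{(j)}\}$ and
$p=V^{-1}\sum_j\mathbb EY_j$. We claim that, for every real $\lambda$,
\begin{equation}\label{mgf}
\mathbb E\,e^{\lambda\sum_jY_j/\kappa}
\le\prod_j\big(\mathbb Ee^{\lambda Y_j}\big)^{1/\kappa}.
\end{equation}
The right side is at most $\exp(Vp(e^\lambda-1)/\kappa)$. Following Chernoff (1952),
apply Markov's inequality with $\lambda=\log(1\pm\xi)$. The upper and lower tails of
$\sum_jY_j$ beyond $(1\pm\xi)Vp$ have probability at most
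$\exp(-Vp\,\psi(\pm\xi)/\kappa)$, where $\psi(x)=(1+x)\log(1+x)-x$. Now use
$\psi(\xi)\ge\xi^2/(2+\xi)$ and $\psi(-\xi)\ge\xi^2/2$, and average over $t$.

For $\kappa=1$, \eqref{mgf} is an equality. For $\kappa=2$, it suffices to show that
positive functions $f_j$ of the sequences $E^{(j)}$ satisfy
\begin{equation}\label{BL}
\mathbb E\prod_jf_j(E^{(j)})\le\prod_j\big(\mathbb Ef_j(E^{(j)})^2\big)^{1/2}.
\end{equation}
For a single observation $X$, scale so that $f_j(0)=1$. Put $a_j=f_j(1)$,
$u_j=P(X\in B^{(j)})^{1/2}$ and $w_j=(a_j-1)u_j$. The matrix $I_V+uw^{\top}$ has
determinant $\sum_ju_j^2a_j$, and its $j$-th column has squared norm
$1-u_j^2+u_j^2a_j^2$. So \eqref{BL} is Hadamard's inequality, which bounds a
determinant by the product of the column norms. For $N$ independent observations,
apply this case to $X_N$ with the others fixed. Then apply induction to the functions
$(\mathbb E_{X_N}f_j^2)^{1/2}$.
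\end{proof}

We claim no novelty for \eqref{BL}. Carlen, Lieb and Loss (2006) proved its analogue
for permutations. Its one-observation case also follows from the concavity of the
Bethe entropy (Vontobel, 2013), through the duality of Carlen and Cordero-Erausquin
(2009).

With $\kappa=1$, Theorem~\ref{err} implies both bounds of Wang and Hsieh, which carry
additional factors larger than one and have $2+\xi$ in both exponents. For dependent
votes and an arbitrary selection rule, their theorem can fail. Take $V=2n$ cells and
$n$ long segments, with the observations in segment $l$ equally likely to fall in
cells $2l-1$ and $2l$. Let each of these two sequences select all times if its first
three entries in segment $l$ agree, and no times otherwise. Then $p_{\mathcal N}=1/4$,
and the vote total is twice a Binomial$(n,1/4)$ variable. For $\xi=1$ and $\pi=0.51$,
their false positive bound is $50e^{-n/6}$. By Stirling's formula, the true rate is
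$e^{-(d+o(1))n}$, where
\[
d=0.51\log\frac{0.51}{0.25}+0.49\log\frac{0.49}{0.75}<0.156<\frac16 .
\]
This example makes no claim about their particular search algorithm.

\section*{Conclusion}

Consistency of the encoding estimator comes from comparing two counts. The fitted
vector is constant on all but $2\zeta$ points of each true segment, so the true
partition costs $O(\zeta/N)$. Missing a change by more than a constant multiple of
$\zeta$ costs more than that. This comparison proves both consistency theorems of Wang
and Hsieh, gives a rate, and remains valid for an imperfect first stage as long as
pooling erases no change.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Carlen, E.\,A. and Cordero-Erausquin, D. (2009). Subadditivity of the entropy
and its relation to Brascamp--Lieb type inequalities. \emph{Geom. Funct. Anal.} 19.
arXiv:0710.0870.
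\item Carlen, E.\,A., Lieb, E.\,H. and Loss, M. (2006). An inequality of Hadamard type
for permanents. \emph{Methods Appl. Anal.} 13.
\item Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a
hypothesis based on the sum of observations. \emph{Ann. Math. Statist.} 23, 493--507.
\item Fearnhead, P. and Fryzlewicz, P. (2024). The multiple change-in-Gaussian-mean
problem. arXiv:2405.06796.
\item Garreau, D. and Arlot, S. (2018). Consistent change-point detection with
kernels. \emph{Electron. J. Stat.} 12. arXiv:1612.04740.
\item Lin, K., Sharpnack, J., Rinaldo, A. and Tibshirani, R.\,J. (2016). Approximate
recovery in changepoint problems, from $\ell_2$ estimation error rates.
arXiv:1606.06746.
\item Matteson, D.\,S. and James, N.\,A. (2014). A nonparametric approach for multiple
change point analysis of multivariate data. \emph{J. Amer. Statist. Assoc.} 109,
334--345.
\item Meinshausen, N. and B\"uhlmann, P. (2010). Stability selection. \emph{J. R.
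Stat. Soc. B} 72, 417--473.
\item Page, E.\,S. (1954). Continuous inspection schemes. \emph{Biometrika} 41,
100--115.
\item Vontobel, P.\,O. (2013). The Bethe permanent of a non-negative matrix.
\emph{IEEE Trans. Inform. Theory} 59. arXiv:1107.4196.
\item Wang, X. and Hsieh, F. (2021). An encoding approach for stable change point
detection. arXiv:2105.05341. Journal version: \emph{Machine Learning} (2024).
\item Yao, Y.-C. and Au, S.\,T. (1989). Least-squares estimation of a step function.
\emph{Sankhy\=a A} 51, 370--381.
\end{list}

\end{document}
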